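# Can a Latent Objective Be Sufficient for Control and Still Ignore Distractors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction-free representation learning scores an encoder by the distribution of a few consecutive latents, actions and rewards. One such objective, forward information, is known to be sufficient for control, but it also rewards every predictable distractor. We ask whether any objective of this kind can be sufficient while having the minimal task state among its maximizers. None can, even if it observes the reward and is an arbitrary, possibly discontinuous, function of the latent distribution. More generally, allow $k$ objectives in order of priority, each seeing windows of $W$ transitions, in episodes of horizon $H$. Both requirements can be met if and only if $kW\ge H$. A single objective can still rank the task state above every substantially insufficient encoder, but the precision this takes is doubly exponential: $2^{-2^{(1+o(1))H/W}}$ for fixed $W$, with matching upper and lower bounds. When distractors are independent of the task, a single objective meets both requirements, although no linear combination of mutual informations does.

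## 1 Introduction

A state representation for reinforcement learning (RL) should keep what the agent needs and drop the rest. Rakelly et al. [1] studied the first requirement. They showed that maximizers of the forward information $I(Z_{t+1};Z_t,A_t)$ preserve the optimal $Q$-function, while two other common mutual information (MI) objectives can lose it. They also pointed out that forward information has no notion of task relevance. An encoder of limited capacity may track a moving background instead of the object that earns reward.

It is natural to look for a better objective by adding reward prediction, multi-step terms or a bottleneck, or by replacing MI with another measure of dependence. We analyze all such designs at once. A *latent objective* is any function of the distributions of short windows of latents, actions and rewards. It is *selective* if the minimal task state is one of its maximizers, so that encoding distractors brings no gain. We prove three results.

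1. **An exact threshold.** No real-valued latent objective whose window is shorter than the episode is both sufficient and selective. With $k$ objectives optimized in order of priority, both properties are attainable exactly when $kW\ge H$ (Theorem 1).
2. **The cost of approximation.** Suppose an objective only has to prefer the task state to encoders with a constant error in $Q^*$. Such objectives exist, but their best possible margin is doubly exponentially small in $H/W$ (Theorem 2).
3. **Exogenous distractors.** When distractors evolve independently of the task, a sufficient and selective one-step objective exists. It cannot be a linear combination of entropies (Theorem 3).

The reason for the first result is that an encoder can give up an arbitrarily small amount of accuracy at one step to appear far more predictable at the step before. A correct objective must therefore give later steps absolute priority over earlier ones. A single real number cannot express such a priority.

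## 2 Related Work

**Failures of particular objectives.** Rakelly et al. [1] give counterexamples for state-only and inverse information. Efroni et al. [2] give counterexamples for several objectives under exogenous noise. Multi-step inverse models [3] also have counterexamples, which a forward loss repairs when the controllable dynamics are deterministic [4]. Latent self-prediction [5, 6] is related to bisimulation [7], but Ni et al. [8] and Jiang [9] show that its usual losses are biased in stochastic environments. These are the closest earlier results. They concern specified losses and leave open whether another latent loss succeeds.

**Objectives that see more than their own latents.** Freed et al. [10] remove the bias of self-prediction with an adversary that reads the raw observations. Xie and Jiang [11] select value functions through pairwise comparisons. Both fall outside the class studied here, and Theorem 1 shows that leaving this class is necessary.

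**Indistinguishability.** Two environments can generate the same featurized data and have different Bellman errors [12, §11.6]. This rules out estimating one particular score, but it does not rule out ranking encoders by another. In fact, no argument based on countably many fixed environments can prove Theorem 1 (Section 5.1).

**Borrowed ideas.** Lemma 3 iterates Debreu's classical proof that lexicographic preferences have no real-valued utility [13]. The "followers" in the appendix are causal couplings [14]. Lemma 2 accumulates many small moves at negligible total cost, as in the quantum Zeno effect [15]. Our positive constructions use backward value fitting with importance-weighted multi-step returns [16].

## 3 Representation Learning for RL

### 3.1 Preliminaries

We consider finite Markov decision processes (MDPs) with states $S_0,\dots,S_H$ and actions $A_0,\dots,A_{H-1}\in\mathcal A$. Rewards $R_t=r_t(S_t)$ are nonnegative, $R_0=0$, and the total reward is at most $1$. We write $Q_t^*(s,a)$ for the optimal expected reward collected after time $t$. Data come from the uniformly random policy, and unreachable states are removed. As in [1], distributions are known exactly unless stated otherwise. Unlike [1], we use a finite horizon, so that it can be compared with the window length.

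A *representation* is a sequence of maps $\phi=(\phi_t)$ from states to real labels. Its latents are $Z_t=\phi_t(S_t)$. Our counterexamples remain valid if stochastic encoders are also admitted.

### 3.2 Sufficient and Selective Representations

**Definition 1** ([1, 17]). A representation is **sufficient** if $\phi_t(s)=\phi_t(s')$ implies $Q_t^*(s,\cdot)=Q_t^*(s',\cdot)$ for all $t<H$. Equivalently, the following error is zero:
$$\operatorname{err}(\phi)^2=\sum_{t<H}\mathbb E\operatorname{Var}\big(Q^*_t(S_t,A_t)\mid Z_t,A_t\big).$$

**Definition 2.** A representation $\phi^*$ is a **task state** if

1. the reward $r_t(s)$ and the law of $\phi^*_{t+1}(S_{t+1})$ given $(S_t,A_t)=(s,a)$ depend on $s$ only through $\phi_t^*(s)$; and
2. states with different values of $\phi^*_t$ differ in their reward or in $Q_t^*(s,\cdot)$.

Condition 1 is bisimulation, which implies sufficiency by backward induction. Condition 2 says that nothing more can be discarded without losing a reward or a value. Some MDPs have no task state. We ask for compression only in those that do, where the target is unambiguous.

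**Definition 3.** An objective is **sufficient** if, in every MDP, all its maximizers are sufficient. It is **selective** if, in every MDP with a task state, the task state is a maximizer.

Selectivity allows ties with larger representations, which a bottleneck could then break.

## 4 Latent Objectives for Representation Learning in RL

Fix $1\le W\le H$. The **profile** of $\phi$ is the list of laws of the windows
$$(Z_{t:t+W},\,A_{t:t+W-1},\,R_{t:t+W}),\qquad 0\le t\le H-W.$$
The distance between two profiles is the largest total variation distance between corresponding windows.

**Definition 4.** A **$k$-stage latent objective with window $W$** is any function $\mathbb J$ from profiles to $\mathbb R^k$. Its values are compared lexicographically.

Each stage thus selects among the maximizers of the stages before it. The function may depend on $H$ and $\mathcal A$, and need not be continuous or measurable.

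**Information objectives.** The case $k=1$ includes forward, state-only and inverse information, reward information, and all their signed combinations. It also includes the bottleneck $I(Z_t;S_t)$, which equals the entropy of $Z_t$.

**Losses with learned heads.** It includes contrastive, squared and likelihood losses on latents, optimized over any class of critics, dynamics models or value heads. Averaging over time is allowed.

**Constrained objectives.** Taking the smallest representation that maximizes an objective is an instance of $k=2$.

## 5 Sufficiency Analysis

Throughout, $L=\lceil H/W\rceil-1$.

### 5.1 Exact Sufficiency

**Theorem 1.**

*(i) If $kW\ge H$, there is a $k$-stage objective with window $W$ whose maximizers, in every MDP, are exactly the sufficient representations.*

*(ii) Let $kW<H$ and $0<\eta<1$. For every $k$-stage objective $\mathbb J$ with window $W$, there is a two-action MDP with a task state $\phi^*$ and an insufficient representation $\psi$ such that either*

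- *(a) $\mathbb J(\psi)>\mathbb J(\phi^*)$; or*
- *(b) $\mathbb J(\psi)\ge\mathbb J(\phi^*)$, every policy based on $\psi$ has return $1/2$, and the optimal return is at least $1-\eta$.*

*Hence a sufficient and selective objective exists if and only if $kW\ge H$.*

The same threshold governs restricted encoder classes. Suppose we drop selectivity and ask that maximizers be sufficient in every class containing the task state. Part (i) achieves this, and part (ii) refutes it with the class $\{\phi^*,\psi\}$.

*Proof (sketch).* Take $k=W=1$ and $H=2$. In the *cued* task $\mathsf C(p)$, the agent sees a fair bit and adds its action to it modulo 2. The reward is a copy of the result with correlation $p$. In the *blind* task $\mathsf B(p)$, there is no cue and the intermediate bit is random. Erasing the cue gives a useless representation of $\mathsf C(p)$ with the profile of $\mathsf B(p)$. So a correct objective has $\mathbb J(\mathsf B(p))<\mathbb J(\mathsf C(p))$.

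Next let $p'<p$. Starting from $\mathsf B(p)$, an encoder places the intermediate bit on a circle of $2m$ points and moves it at most one step toward a distractor seen earlier. The resulting profile is also that of the task state of another MDP, in which the move can be repeated. After $m$ moves, the first latent predicts the second perfectly. Reward prediction is blurred only over a distance of order $\sqrt m$, a vanishing fraction of the circle. This gives $\mathbb J(\mathsf C(p'))\le\mathbb J(\mathsf B(p))$.

The open intervals $\big(\mathbb J(\mathsf B(p)),\mathbb J(\mathsf C(p))\big)$ are therefore nonempty and pairwise disjoint. There are uncountably many, which is impossible. Appendix A.1 proves (ii) in general. Appendix A.2 proves (i) by fitting values backward, $W$ steps per stage. ∎

On a countable family of MDPs, the objective in part (i) takes countably many values. Every countable linear order embeds in $\mathbb R$, so a single-stage objective is correct on that family. No fixed countable list of counterexamples can therefore prove part (ii). The next result shows that the obstruction nevertheless has a strong quantitative form.

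### 5.2 Approximate Sufficiency

We now ask a single objective to prefer the task state only to encoders with a large error. Let $\kappa(H,W)$ be the infimum of the Lipschitz constants of single-stage objectives with window $W$ that satisfy
$$\mathbb J(\phi^*)\ge\mathbb J(\psi)+1\quad\text{whenever }\operatorname{err}(\psi)\ge\tfrac14$$
in all two-action MDPs with a task state. Thus $1/\kappa$ is the best margin available to a $1$-Lipschitz objective. Any expected window loss with values in $[0,1]$, optimized over any class of heads, is $1$-Lipschitz.

**Theorem 2.** *For $L\ge144$,*
$$2^{\,2^{L-12\sqrt L}}\ \le\ \kappa(H,W)\ \le\ \big(128\cdot4^W H\big)^{2^L}.$$
*In particular, $\log_2\log_2\kappa(H,W)=(1+o(1))H/W$ for fixed $W$.*

*The lower bound comes from a single MDP. It has a representation $\psi$ with $\operatorname{err}(\psi)>1/4$, on which every policy loses more than $1/4$ in return. The profile of $\psi$ equals that of the task state in every window but the last, where the distance is at most $\delta=2^{-2^{L-12\sqrt L}}$.*

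*Proof (sketch).* The task is a random walk on a circle, and the distractor is a moving average that chases it. The averaging rate is chosen so that the two processes have exactly the same one-step law. The distractor starts almost independent of the walk, so it is useless when the agent acts. Once it is close, its relative distance is squared at each step. By the time of the reward, it is doubly exponentially close. The upper bound replaces the priorities of Theorem 1(i) with doubly exponential weights. See Appendix A.3. ∎

Suppose a procedure receives $n$ independent samples of each latent window from one of these two encoders. The two data distributions are within total variation $n\delta$. Deciding which encoder produced the data with success probability $2/3$ therefore needs $n\ge1/(3\delta)$, even when the MDP is known. The same bound applies to estimating any objective to within less than half the difference between its two values.

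### 5.3 Exogenous Distractors

The distractors above are driven by the task but never act on it, like shadows or a trailing camera. Call a distractor *exogenous* if $S_t=(X_t,D_t)$, where $X_t$ is the task state and $D$ is a Markov chain independent of $X$ and the actions.

**Theorem 3.** *Let $W<H$, and consider only MDPs with a task state and an exogenous, possibly constant, distractor.*

*(i) No real linear combination of joint entropies of window variables is both sufficient and selective. This covers all signed combinations of conditional mutual informations.*

*(ii) Some single-stage objective with window $1$ is both sufficient and selective.*

*Proof (sketch).* A short window cannot distinguish, by entropies, a remembered cue from a remembered irrelevant bit. This gives (i). For (ii), an exogenous distractor only supplies independent randomness to a value head, which cannot improve its optimal expected score. See Appendix A.4. ∎

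## 6 Discussion

The lack of task relevance that Rakelly et al. observed in forward information is shared by every sufficient single-stage latent objective with a short window. Observing rewards does not remove it, and neither does any fixed number of further stages once the horizon is long.

One remedy is to cover the horizon with stages, as dynamic programming does. Another is to let the objective inspect the original state. For example,
$$-\sum_t I(R_{t+1},Z_{t+1};S_t\mid Z_t,A_t)$$
attains its maximum, zero, at the task state, and a zero value implies sufficiency by backward induction. The method of Freed et al. [10] optimizes a quantity of this kind.

Our results concern maximizers of objectives. They do not cover fixed points of stop-gradient updates. The sample bound after Theorem 2 does not cover procedures that use whole trajectories or compare two encoders on a shared sample. It also remains open whether a sufficient short-window objective can always have a maximizer only moderately larger than the task state.

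## A Appendix

### A.1 Impossibility: Proof of Theorem 1(ii)

We first reduce the construction of MDPs to the construction of coupled Markov chains. Assume $L\ge1$.

A **chain** is a finite Markov chain $X_0,\dots,X_{L+1}$ with $X_{L+1}\in\{0,1\}$. Its first transition may depend on a fair action bit $A$ independent of $X_0$. Put $a_0=A$ and $a_j=0$ for $j\ge1$. The **links** of a sequence are the laws of $(X_j,a_j,X_{j+1})$ for $0\le j\le L$.

A chain is **reduced** if the following maps are injective on the relevant supports:
$$x\mapsto\big(\Pr(X_{L+1}=1\mid X_0=x,A=a)\big)_{a=0,1},\qquad x\mapsto\Pr(X_{L+1}=1\mid X_j=x)\quad(1\le j\le L).$$

A **follower** of $X$ is a finite-valued sequence $Y_0,\dots,Y_{L+1}$ on the same probability space such that

- $Y_{L+1}=X_{L+1}$, and $A$ is independent of $(X_0,Y_0)$;
- for each $j$, the law of $X_{j+1}$ given $(A,X_{0:j},Y_{0:j})$ is the chain's own transition law.

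**Lemma 1.** *Let $Y$ be a follower of a reduced chain $X$. There is a two-action MDP of horizon $H$ with a task state that reads $X$ and a representation $\psi$ that reads $Y$. Their profiles are obtained by applying one fixed map to the links of $X$ and of $Y$. Moreover, $\psi$ is sufficient if and only if $X_j$ is a function of $Y_j$ for every $j\le L$.*

*Proof.* Put $j(t)=\min(\lceil t/W\rceil,L)$ for $t<H$, and $j(H)=L+1$. The state at time $t$ records $(X_{0:j(t)},Y_{0:j(t)})$, together with $A_0=A$ when $t\ge1$. Transitions follow the conditional laws of the joint process, and later actions have no effect. The only nonzero reward is $R_H=X_{L+1}$. Set $\phi_t^*=X_{j(t)}$ and $\psi_t=Y_{j(t)}$.

The follower property gives condition 1 of Definition 2. The optimal values are the probabilities in the definition of a reduced chain. This gives condition 2 and the criterion for sufficiency.

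The index $j(t)$ changes on the transitions leaving times $0,W,\dots,(L-1)W$ and $H-1$. These times are at least $W$ apart, since $H-1\ge LW$. A window therefore contains at most one change. It consists of copies of the variables of one link, constants and independent actions. ∎

We may thus write $\mathbb J(X)$ for the objective evaluated on the links of $X$. For reduced chains, write $X\to X'$ if $X$ has a follower that has the links of $X'$ and gives an insufficient representation. Write $\Rightarrow$ for a finite, possibly empty, sequence of such steps.

For $p_j,\dots,p_L\in(0,1]$, define the chain $C_j(p_j,\dots,p_L)$ as follows. The variables before $X_j$ are constant, and $X_j$ is a fair bit independent of $A$. For $i\ge j$, the bit $X_{i+1}$ equals $X_i\oplus a_i$ with probability $(1+p_i)/2$. These chains are reduced. Replacing the first variables by constants shows that
$$C_i(p_i,\dots,p_L)\to C_j(p_j,\dots,p_L)\qquad(i<j\le L).\tag{1}$$

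The next lemma goes in the opposite direction. It creates a perfect cue at an arbitrarily small cost in the following link.

**Lemma 2.** *If $1\le j\le L$ and $0<p'<p\le1$, then*
$$C_j(p,p_{j+1},\dots,p_L)\Rightarrow C_{j-1}(1,p',p_{j+1},\dots,p_L).$$

*Proof.* Choose $m\ge3$ with $p(1-2/\sqrt m)>p'$, and write $a=a_{j-1}$.

**Intermediate chains.** Let $N_0$ take each integer value in $(-m,m)$ with probability $1/(2m)$, and each of $\pm m$ with probability $1/(4m)$. It is symmetric, and uniform modulo $2m$. For $1\le i\le m$, let $N_i$ be $N_0$ clipped to $[-(m-i),m-i]$, so that $N_m=0$. Each difference $\xi_i=N_{i-1}-N_i$ is symmetric, lies in $\{-1,0,1\}$, and is nonzero with positive probability.

Let $f_0:\mathbb Z_{2m}\to(-p,p)$ be *antiperiodic*, meaning that $f_0(x+m)=-f_0(x)$. Define
$$f_i(x)=\mathbb E f_{i-1}(x+\xi_i).$$
Each $f_i$ is antiperiodic with values in $(-p,p)$. For $0\le i\le m$, let $M_i$ be the chain that is constant before index $j-1$ and has
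$$X_{j-1}=U,\qquad X_j=U+ma+N_i,\qquad \mathbb E\big[(-1)^{X_{j+1}}\mid X_j\big]=f_i(X_j).$$
Here $U$ is uniform on $\mathbb Z_{2m}$, the variables $U,A,N_0$ are independent, and $X_{j+1}$ is a bit. This bit is fair by antiperiodicity. Later transitions have parameters $p_{j+1},\dots,p_L$.

**Choice of $f_0$.** Let $s=1$ on $\{0,\dots,m-1\}$ and $s=-1$ elsewhere. Define the linear functional $\rho(f_0)=\mathbb E[s(U)f_m(U)]$. Let $\Sigma$ be a sum of *independent* copies of $\xi_1,\dots,\xi_m$. Then $f_m(x)=\mathbb Ef_0(x+\Sigma)$ and $\mathbb E|\Sigma|\le\sqrt m$. Since $\Pr(s(U)\ne s(U+n))\le|n|/m$ for each integer $n$,
$$\rho(ps)\ge p(1-2/\sqrt m)>p'.$$
Hence $\max|f_0|<p$ and $\rho(f_0)>p'$ hold on a nonempty open set of antiperiodic functions.

For $1\le i\le m$, the chain $M_i$ is reduced provided that $f_i$ and $g_i(x)=\mathbb Ef_i(x+N_i)$ are injective. Each equality $f_i(x)=f_i(x')$ or $g_i(x)=g_i(x')$ with $x\ne x'$ is a linear condition on $f_0$.

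None of these conditions holds identically. The function $x\mapsto e^{\mathrm i\pi x/m}$ is antiperiodic and injective. Averaging over $\xi_i$ multiplies it by $\mathbb E\cos(\pi\xi_i/m)>0$. Averaging over $N_i$ multiplies it by
$$\mathbb E\cos(\pi N_i/m)>\mathbb E\cos(\pi N_0/m)=0.$$
So each condition is violated by its real or imaginary part.

Choose $f_0$ in the open set and outside these finitely many hyperplanes, and multiply it by $p'/\rho(f_0)<1$. Now $M_1,\dots,M_m$ are reduced and $\rho(f_0)=p'$.

**Middle steps.** In $M_{i-1}$, set $Y_j=U+ma+N_i$ and leave all other variables unchanged. This is a follower. Since $U$ is uniform, $Y_j$ is uniform and independent of $\xi_i$. As $X_j=Y_j+\xi_i$,
$$\mathbb E\big[(-1)^{X_{j+1}}\mid Y_j\big]=f_i(Y_j).$$
Thus $Y$ has the links of $M_i$, and $Y_j$ does not determine $X_j$. This calculation holds for all $i\ge1$, and it proves $M_{i-1}\to M_i$ for $2\le i\le m$.

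**First step.** In $M_0$, the variable $\Theta=U+ma+N_0$ is uniform and independent of $(U,A)$. Generate $X_{j+1}$ in two steps. First draw a bit $V$ with $\mathbb E[(-1)^V\mid\Theta]=f_0(\Theta)/p$. Then let $X_{j+1}$ equal $V$ with probability $(1+p)/2$.

The bit $V$ is fair and independent of $(U,A)$. So the sequence with constants before index $j$, with $V$ at index $j$, and with the same later variables is $C_j(p,p_{j+1},\dots,p_L)$. The sequence $Y$ constructed above for $i=1$ is a follower of this chain and has the links of $M_1$. It does not determine $V$, because $|\mathbb E[(-1)^V\mid Y_j]|=|f_1(Y_j)|/p<1$. Hence $C_j(p,p_{j+1},\dots,p_L)\to M_1$.

**Last step.** In $M_m$ we have $X_j=U+ma$. Replace $X_{j-1}$ and $X_j$ by the bits $b(X_{j-1})$ and $b(X_j)$, where $(-1)^b=s$. These bits are fair, $b(X_j)=b(U)\oplus a$, and the correlation of $b(X_j)$ with $X_{j+1}$ is $\rho(f_0)=p'$. A bit does not determine $U$. Hence $M_m\to C_{j-1}(1,p',p_{j+1},\dots,p_L)$. ∎

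**Lemma 3.** *Let $\mathcal I$ be a nonempty open interval. With lexicographic orders on both sides, there is no strictly increasing map $\mathcal I^n\times\{0,1\}\to\mathbb R^n$.*

*Proof.* For $n=0$, the target is a single point. Suppose such a map exists for some $n\ge1$. Let $E_p$ be the set of first coordinates of the images of points that begin with $p$. If $p<p'$, then $\sup E_p\le\inf E_{p'}$. The intervals $(\inf E_p,\sup E_p)$ are therefore disjoint. Each nonempty one contains a rational, so some $E_p$ is a singleton. Fixing this $p$ and deleting the first coordinate on both sides gives a strictly increasing map for $n-1$. The claim follows by induction. ∎

*Proof of Theorem 1(ii).* The inequality $kW<H$ gives $k\le L$. Appending constant stages, we may assume $k=L$. Suppose neither (a) nor (b) ever occurs.

Since (a) never occurs, Lemma 1 shows that $X\Rightarrow X'$ implies $\mathbb J(X)\ge\mathbb J(X')$.

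Let $\mathcal I=((1-\eta)^{1/L},1)$ and $\mathbf p=(p_1,\dots,p_L)\in\mathcal I^L$. In $C_0(1,\mathbf p)$ the optimal return is $(1+\prod_i p_i)/2\ge1-\eta$. Erasing $X_0$ gives the links of $C_1(\mathbf p)$. It also leaves every policy with return $1/2$, since the only effective action is then independent of $X_0$. Since (b) never occurs,
$$\mathbb J(C_1(\mathbf p))<\mathbb J(C_0(1,\mathbf p)).\tag{2}$$

Order $\mathcal I^L$ lexicographically with $p_L$ most significant. Let $\mathbf p'<\mathbf p$, and let $j$ be the largest index at which they differ. Apply (1) if $j>1$, then Lemma 2 with $p_j'<p_j$, and then Lemma 2 with $p'_i<1$ for $i=j-1,\dots,1$:
$$C_1(\mathbf p)\Rightarrow C_j(p_j,\dots,p_L)\Rightarrow C_{j-1}(1,p'_j,\dots,p'_L)\Rightarrow\cdots\Rightarrow C_0(1,\mathbf p').$$
Thus $\mathbb J(C_0(1,\mathbf p'))\le\mathbb J(C_1(\mathbf p))$. Inserting a point strictly between $\mathbf p'$ and $\mathbf p$ and applying (2) to it makes this inequality strict. The map
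$$(p_L,\dots,p_1,0)\mapsto\mathbb J(C_1(\mathbf p)),\qquad(p_L,\dots,p_1,1)\mapsto\mathbb J(C_0(1,\mathbf p))$$
is therefore strictly increasing, contradicting Lemma 3. ∎

### A.2 A Staged Objective: Proof of Theorem 1(i)

A *head* $h$ consists of functions $q_t(z,a)\in[0,1]$ and $\pi_t(z)\in\mathcal A$ for $t<H$. Put $q_H=0$. With $u=\min(t+W,H)$, define
$$\omega_t=\prod_{t<i<u}|\mathcal A|\,\mathbf 1\{A_i=\pi_i(Z_i)\},\qquad y_t=\omega_t\Big(\sum_{i=t+1}^{u}R_i+\max_a q_u(Z_u,a)\Big),$$
$$G_t(\phi,h)=\mathbb E\big[2q_t(Z_t,A_t)\,y_t-q_t(Z_t,A_t)^2\big].$$
For a fixed head, $G_t$ depends only on the profile. Let $G_t^*=\mathbb E[Q_t^*(S_t,A_t)^2]$. Let $e_t$ be the $L^2$ distance between $q_t(Z_t,A_t)$ and $Q^*_t(S_t,A_t)$, with $e_t=0$ for $t\ge H$.

**Lemma 4.** *With $c=2|\mathcal A|^W$,*
$$G_t(\phi,h)\le G_t^*-e_t^2+c\,e_{t+W}.$$
*If $\phi$ is sufficient, some head has $G_t(\phi,h)=G_t^*$ for every $t$.*

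*Proof.* Expanding the square gives $G_t=G_t^*-e_t^2+2\,\mathbb E[q_t(y_t-Q_t^*)]$.

Define $\bar y_t$ like $y_t$, with $Q_u^*(S_u,\cdot)$ in place of $q_u(Z_u,\cdot)$ and $Q_H^*=0$. By importance weighting, $\mathbb E[\bar y_t\mid S_t,A_t]$ is the value of following $\pi$ until time $u$ and acting optimally afterward. This is at most $Q_t^*$. Since $q_t\ge0$, we get $\mathbb E[q_t(\bar y_t-Q_t^*)]\le0$. Because actions are uniform,
$$\mathbb E|y_t-\bar y_t|\le|\mathcal A|^{W-1}\sum_a\mathbb E|q_u(Z_u,a)-Q_u^*(S_u,a)|\le|\mathcal A|^We_{t+W}.$$
Together with $q_t\le1$, this proves the inequality.

If $\phi$ is sufficient, let $q$ represent $Q^*$ and let $\pi$ be greedy. Then $e_t=0$ and $\mathbb E[y_t\mid S_t,A_t]=Q_t^*$, so $G_t=G_t^*$. ∎

*Proof of Theorem 1(i).* Let block $i$ consist of the times $t\ge0$ with $H-iW\le t<H-(i-1)W$. Since $kW\ge H$, the first $k$ blocks cover all times $t<H$. Define $\mathbb J(\phi)$ as the lexicographic maximum over heads of the vector of block sums of $G_t(\phi,h)$. The maximum exists, because $q$ ranges over a compact set and $\pi$ over a finite one. Let $\mathbb J^*$ be the vector of block sums of $G_t^*$.

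If a head has every $e_t=0$, Lemma 4 bounds each coordinate by that of $\mathbb J^*$. Otherwise, take the first block containing a time with $e_t>0$. For all times $t$ in this and the preceding blocks, $e_{t+W}=0$. So the preceding coordinates are at most those of $\mathbb J^*$, and this coordinate is strictly smaller.

For an insufficient representation, every head is in the second case. A sufficient representation attains $\mathbb J^*$ by Lemma 4. Thus $\mathbb J(\phi)\le\mathbb J^*$, with equality exactly when $\phi$ is sufficient. ∎

### A.3 Precision: Proof of Theorem 2

**Upper bound.** For $0<\varepsilon\le1$, put
$$B=\frac{2Hc^2}{\varepsilon^2},\qquad w_t=B^{\,2^{\lfloor t/W\rfloor}-1},\qquad\mathbb J_\varepsilon(\phi)=\max_h\sum_{t<H}w_tG_t(\phi,h).$$
For $t\ge W$ we have $w_t=Bw_{t-W}^2$, and hence
$$c\,w_{t-W}e_t\le\tfrac12w_te_t^2+\frac{c^2}{2B}.$$
Summing Lemma 4, and using $w_t\ge1$ and $\sum_te_t^2\ge\operatorname{err}(\psi)^2$, gives
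$$\mathbb J_\varepsilon(\psi)\le\sum_tw_tG_t^*-\tfrac12\operatorname{err}(\psi)^2+\tfrac14\varepsilon^2.$$
A sufficient representation scores at least $\sum_tw_tG_t^*$. Therefore
$$\operatorname{err}(\psi)\ge\varepsilon\quad\Longrightarrow\quad\mathbb J_\varepsilon(\phi^*)-\mathbb J_\varepsilon(\psi)\ge\varepsilon^2/4.\tag{3}$$

The integrand of $G_t$ lies in $[-1,4|\mathcal A|^{W-1}]$, and maximizing over heads preserves Lipschitz bounds. So $4\mathbb J_\varepsilon/\varepsilon^2$ has Lipschitz constant at most
$$20|\mathcal A|^{W-1}H\varepsilon^{-2}B^{2^L-1}.$$
For $|\mathcal A|=2$ and $\varepsilon=1/4$, we have $B=128\cdot4^WH$, and this constant is at most $B^{2^L}$.

**Lower bound.** Put $\tau=1/(2\sqrt L)$. Let $\Delta_0\sim\mathcal N(0,9)$ and $N_0,\dots,N_{L-1}\sim\mathcal N(0,\tau^2)$ be independent. Writing $\sigma_j^2=\operatorname{Var}\Delta_j$, define
$$N_j'=\frac{\tau}{\sqrt{\tau^2+\sigma_j^2}}\,(N_j-\Delta_j),\qquad\Delta_{j+1}=\Delta_j+N_j'-N_j.$$
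Since $N_j$ is independent of the centered Gaussian $\Delta_j$,
$$N_j'\sim\mathcal N(0,\tau^2),\qquad\sigma_{j+1}=\sqrt{\tau^2+\sigma_j^2}-\tau.$$

The ratios $s_j=\sigma_j/\tau$ decrease from $s_0=6\sqrt L$. They fall by at least $1/2$ per step while $s_j\ge1$, so $s_n\le1$ for $n=\lfloor12\sqrt L\rfloor\le L$. They also satisfy $s_{j+1}/2\le(s_j/2)^2$. Hence
$$\sigma_L\le2\tau\cdot2^{-2^{L-n}}\le\delta.$$

To obtain a finite MDP, take a large even $K$, and let $[x]$ be the multiple of $2\pi/K$ nearest to $x$. Let $X_0$ be uniform on these multiples modulo $2\pi$, independent of $A$ and the Gaussians. Working modulo $2\pi$, set
$$Y_0=X_0+[\Delta_0],\qquad X_{j+1}=X_j+[N_j]+\pi a_j,\qquad Y_{j+1}=Y_j+[N_j']+\pi a_j\qquad(j<L).$$
Given all these variables, draw a reward bit $R$ with mean $(1+\cos X_L)/2$.

The increment $[N_j]$ is symmetric and independent of $(A,X_{0:j},Y_{0:j})$. So $(\cos X_0,\dots,\cos X_L,R)$ is a chain, and $(\cos Y_0,\dots,\cos Y_L,R)$ is a follower. Put $\alpha=\mathbb E\cos[N_0]$, which tends to $e^{-\tau^2/2}>0$ as $K\to\infty$. The expected reward given $X_j$ and $a_j$ is
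$$\tfrac12\big(1+(-1)^{a_j}\alpha^{L-j}\cos X_j\big).$$
The chain is therefore reduced, and Lemma 1 gives an MDP with task state $\phi^*$ and a representation $\psi$.

*The profiles are close.* Each $X_j$ and each $Y_j$ is uniform and independent of the collection formed by $A$ and the Gaussians. Since $N_j'$ and $N_j$ have the same law, all links but the last agree exactly. The last link appears only in the last window. Its two versions are at total variation distance at most
$$\tfrac12\mathbb E|\cos X_L-\cos Y_L|\le\tfrac12\big(\sigma_L+(2L+1)\pi/K\big),$$
which is at most $\delta$ for large $K$.

*The representation is poor.* Put $\beta=\mathbb E\cos[\Delta_0]$, which tends to $e^{-9/2}$. Then $\mathbb E[\cos X_0\mid Y_0]=\beta\cos Y_0$. The term $t=0$ alone gives
$$\operatorname{err}(\psi)^2\ge\tfrac18\alpha^{2L}(1-\beta^2)\ \longrightarrow\ \tfrac18e^{-1/4}(1-e^{-9})>\tfrac1{16}.$$
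Only the first action affects the reward, so the best policy based on $\psi$ loses
$$\tfrac12\alpha^L(1-\beta)\,\mathbb E|\cos X_0|\ \longrightarrow\ \tfrac1\pi e^{-1/8}(1-e^{-9/2})>\tfrac14.$$
Fix $K$ large enough for all three bounds. An objective that separates $\phi^*$ from $\psi$ by $1$ has Lipschitz constant at least $1/\delta$. ∎

### A.4 Exogenous Distractors: Proof of Theorem 3

**(i)** Suppose $\mathbb J$ is a sufficient and selective linear combination of entropies, measured in bits. For a set $T$ of times, let $\gamma(T)$ be the sum of the coefficients of the entropies that involve some $Z_t$ with $t\in T$. Appending one independent fair bit to the latents at all times in $T$ changes $\mathbb J$ by exactly $\gamma(T)$. Such a bit is an exogenous distractor, so selectivity gives $\gamma(T)\le0$. Put $T_0=\{0,\dots,H-1\}$ and $T_1=\{1,\dots,H-1\}$.

Consider the two-action MDP whose state is a fair bit $U$ at time $0$ and is $(U,A_0)$ at the times in $T_1$. Its final state is a reward bit with mean $\mu(U,A_0)$, where $\mu$ takes four distinct values in $(0,1)$. The identity is a task state.

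Erasing $Z_0$ is insufficient, so it must strictly lower $\mathbb J$. The only window containing $Z_0$ ends before time $H$. Erasure therefore removes one bit from each entropy that involves $Z_0$ and no other latent, and it changes no other entropy. Thus $\gamma(T_0)-\gamma(T_1)>0$, which forces $\gamma(T_1)<0$.

Now modify the MDP. Draw a further fair bit $D$ at time $1$, keep it in the state through time $H-1$, and change the mean reward to $\mu(U,A_0)+\varepsilon D$. For small $\varepsilon>0$ the eight means are distinct, so the identity is again a task state. By continuity of entropy, its advantage over the representation that drops $D$ tends to $\gamma(T_1)<0$ as $\varepsilon\to0$. This contradicts selectivity.

**(ii)** Take $\mathbb J_\varepsilon$ from Appendix A.3 with $W=1$. Fix a representation $\psi$ and a head, and condition on the whole trajectory $D=d$. The law of the task states, actions and rewards is unchanged. The functions $q_t(\psi_t(x,d_t),a)$ form a head for $\phi^*$, so the conditional score is at most $\mathbb J_\varepsilon(\phi^*)$. Averaging over $d$ gives
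$$\mathbb J_\varepsilon(\psi)\le\mathbb J_\varepsilon(\phi^*)\quad\text{for every }\psi\text{ and }\varepsilon.$$

Let $\Lambda_n>0$ be a bound on $|\mathbb J_{1/n}|$ over all profiles, and set
$$\mathbb J=\sum_{n\ge1}2^{-n}\Lambda_n^{-1}\,\mathbb J_{1/n}.$$
The task state maximizes every term, so $\mathbb J$ is selective. An insufficient $\psi$ has $\operatorname{err}(\psi)\ge1/n$ for some $n$, and by (3) it scores strictly less in that term. So $\mathbb J$ is sufficient. ∎
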